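# Stable Score Design for Multi-Criteria Incentivization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $d$ performance metrics move in an $r$-dimensional subspace that contains a direction improving all of them. Kabra, Karzand, Lechner, Srebro and Wang showed that $r$ linear scores can then guarantee that improving the scores improves every metric. We ask how many linear scores are needed if the set of rewarded movements must be full-dimensional and must depend stably on the subspace, over all such subspaces.

For $r\ge3$, continuous dependence requires all $d$ scores, except that one score might be saved when $r$ is even and $d$ is odd. If jumps of relative size $\varepsilon$ are allowed, the answer is $\min\{d,\varepsilon^{-1/2}\}$ up to factors polynomial in $r$. The exponent therefore does not depend on $r$. This upper bound is non-constructive. Finally, with $r\le k\le d-2$ scores, the least worst-case number of limiting designs at one subspace, all required to be full-dimensional, is $\Theta(r(d-r)/(k-r+1))$.

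## 1 Introduction

A rating agency that collects hundreds of metrics from hospitals would like to publish a few scores that cannot be raised while some metric falls. Kabra et al. [11] showed that this is possible when the metrics have low intrinsic dimension. Their design takes the subspace in which the metrics move, forms a polyhedral cone from it, and encloses that cone in one with few generators.

The subspace has to be estimated, and estimates get revised. Hospitals, meanwhile, invest according to which changes the scores reward. If an imperceptible revision can alter those changes substantially, the scores are a poor basis for planning. Enclosing a cone involves arbitrary choices, so one may hope that careful choices remove the difficulty. We show that they cannot, and we quantify how much instability a succinct design must accept.

### 1.1 Designing scores for a varying subspace

Fix $2\le r<d$. Let $\Omega$ be the set of $r$-dimensional subspaces $\mathcal L\subset\mathbb R^d$ that contain a strictly positive vector, with the topology of the Grassmannian. We regard $\mathcal L$ as the direction space of a set of metric values with non-empty relative interior.

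A score $f\mapsto Af$ with $A\in\mathbb R^{k\times d}$ rewards the movements in the cone $\{g\in\mathcal L: Ag\ge0\}$. It satisfies the *improvement objective* of [11] exactly when this cone lies in $\mathbb R^d_+$. For each $\mathcal L\in\Omega$ taken separately, the least possible $k$, called $\mathsf{ConeRank}$, equals $r$ [11, §2 and §5.4].

**Definition 1.** A *design rule with $k$ scores* assigns a matrix $A(\mathcal L)\in\mathbb R^{k\times d}$ to every $\mathcal L\in\Omega$, so that
$$C(\mathcal L)=\{g\in\mathcal L: A(\mathcal L)g\ge0\}$$
lies in $\mathbb R^d_+$ and has non-empty interior in $\mathcal L$. Its *reward polytope* is
$$P(\mathcal L)=\{g\in C(\mathcal L):\mathbf 1\cdot g=1\}.$$

Zero rows are allowed, so $k$ is a worst-case count. The interior condition excludes vacuous designs, such as $r+1$ scores that reward no movement at all. The reward polytope has dimension $r-1$ and at most $k$ facets. It is unaffected by rescaling or reordering the scores.

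**Stability requirements.** For a compact convex set $P$, let $h_P(u)=\max_{g\in P}u\cdot g$ be its support function and $w_P(u)=h_P(u)+h_P(-u)$ its width. If an observer values the metrics with weights $u$, then $h_{P(\mathcal L)}(u)$ is the best value of a rewarded unit of improvement.

**Definition 2.** A *limit* of a rule at $\mathcal L$ is a Hausdorff limit of $P(\mathcal L_i)$ for some sequence $\mathcal L_i\to\mathcal L$. The rule is

1. **continuous** if $P(\mathcal L)$ is the only limit at each $\mathcal L$;
2. **$\varepsilon$-stable** if each limit $Q$ at each $\mathcal L$ satisfies $|h_Q-h_{P(\mathcal L)}|\le\varepsilon\, w_{P(\mathcal L)}$ on $\mathbb R^d$;
3. **$t$-list stable** if there are at most $t$ limits at each $\mathcal L$, all of dimension $r-1$.

The second requirement bounds the size of jumps. The third bounds the number of designs between which the rule jumps. Publishing all $d$ metrics is a continuous rule.

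### 1.2 Our contributions

We study the minimal design problem under each requirement, for $r\ge3$.

1. Continuity removes essentially all compression, even though scores may split, merge, disappear and exchange roles (Theorem 5).
2. Small jumps restore compression. The number of scores is then bounded independently of $d$, and for fixed $r$ we determine it up to a constant factor (Theorems 6 and 7).
3. For $k\le d-2$ we determine the trade-off between scores and list size up to an absolute constant (Theorem 9).

| Requirement | Necessary | Sufficient |
|---|---|---|
| None [11] | $k\ge r$ | $k=r$ |
| Continuous (§2) | $k\ge d$; only $k\ge d-1$ if $r$ is even and $d$ odd | $k=d$ |
| $\varepsilon$-stable (§3) | $k\ge\min\{d/3,(8r\varepsilon)^{-1/2}\}$ | $k\le\min\{d,8r^2/\sqrt\varepsilon\}$ |
| $\varepsilon$-stable, $\varepsilon\le2^{-17}$, $d$ large (§3) | $k\gtrsim r/(\sqrt\varepsilon\log r)$ | $k\le8r^2/\sqrt\varepsilon$ |
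| $t$-list stable, $r\le k\le d-2$ (§4) | $t\gtrsim r(d-r)/(k-r+1)$ | $t\lesssim r(d-r)/(k-r+1)$ |

*Table 1. Results for $3\le r<d$ and $0<\varepsilon\le1$. Hidden constants are absolute.*

### 1.3 Related work

The model is due to Kabra et al. [11]. Karzand [13] extends it to polyhedral preorders, exact Pareto identification, and relaxed and statistical forms of improvement. Both papers design scores for a given set of metric values. The tolerance in [13] weakens the improvement objective. We keep that objective exact and put the tolerance on the dependence on the subspace.

Topological obstructions to continuous decision rules are familiar from social choice [7]. List stability is modelled on list replicability [6, 8]. We analyse it by adapting Schwarz's use of fibrewise joins and cup products [18].

Technically, the closest work concerns continuous fields of convex bodies over Grassmannians. Milman [15], following Gromov, used topology to find nearly round planar sections. Makeev [14] studied extremal problems for such fields, and we claim no priority for the planar case $r=3$ of Theorem 5.

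We use two results of Burago, Ivanov and Tabachnikov [5]: the argument that removes low harmonics (their Proposition 4.4) and their theorem on toric symmetry (their Theorem 7). They also build fields of bodies from bundles of bounded Schwarz genus, an idea that our upper bound follows. Their Remark 2.1 gives a field of polytopes with at most 24 vertices on all 3-planes, but those polytopes may degenerate to polygons or segments. Theorem 5 shows that full-dimensional fields cannot have bounded complexity.

Our covering lemma applies the subgroup decomposition of Jackowski, McClure and Oliver [10], with a vanishing theorem of Grodal [9] and obstruction theory as in Wojtkowiak [21]. The spaces of weighted configurations in our lower bounds are related to the symmetric joins of [12].

### 1.4 Notation

Throughout,
$$n=r-1,\qquad a=\lfloor(d-r)/2\rfloor,\qquad b=\lfloor n/2\rfloor.$$
Let $\mathcal G$ be the Grassmannian of $n$-planes in $\mathbf 1^\perp\cong\mathbb R^{d-1}$. The letter $E$ denotes both a point of $\mathcal G$ and the tautological bundle. The complement $E^\perp$ is taken in $\mathbf 1^\perp$ and has rank $d-r$. We write $\bar p_j=p_j(E^\perp)$ for its rational Pontryagin classes.

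Given a rule, put $P_E=P(\mathbb R\mathbf 1\oplus E)-\mathbf 1/d$, a polytope in $E$. For $\mathcal L\in\Omega$, let $c(\mathcal L)$ maximize $\sum_i\log g_i$ over the positive $g\in\mathcal L$ with $\mathbf 1\cdot g=1$. This point depends continuously on $\mathcal L$. Its least coordinate is $c_{\min}$.

### 1.5 Organization

Sections 2, 3 and 4 treat the three requirements in turn. Appendix A proves the results stated there. Appendix B states the published results that we use, and Appendix C proves the technical lemmas.

## 2 Minimal design problem for continuous rules

### 2.1 Continuous weights

The most direct stability requirement is that the weights themselves be continuous. A standard obstruction settles this case.

**Proposition 3.** Let $2\le r<d$. If the matrix $A(\mathcal L)$ of a design rule depends continuously on $\mathcal L\in\Omega$, then $k\ge d$.

This obstruction can reflect nothing more than the numbering of the scores.

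**Example 4 (Scores exchange roles while incentives stay continuous).** Let $r=2$. The cone $\mathcal L\cap\mathbb R^d_+$ has two facets, so selecting two suitable metrics gives a continuous rule with two scores, for every $d$. Now let $\mathcal L=\operatorname{span}(\mathbf 1,x)$ and rotate $x\in\mathbf 1^\perp$ to $-x$. The subspace returns to its starting position with the two facets exchanged. The rows of $A$ must jump along this loop, although no hospital would notice.

### 2.2 Publishing all metrics is essentially minimal

For $r\ge3$ the obstruction reaches the incentives.

**Theorem 5.** Let $3\le r<d$. Every continuous design rule has $k\ge d-1$ scores. Unless $r$ is even and $d$ is odd, it has $k\ge d$ scores.

For $r=3$ and $d=4$, three scores would give a continuous field of triangles in the tangent planes of a sphere, which contradicts the hairy ball theorem.

In general the number of facets varies with $\mathcal L$, so the facets do not form a covering space. We instead consider all ways of distributing the facet areas among $k$ labelled slots. Up to permutation of the slots, these distributions form a contractible set. Hence passing to the labelled space loses no rational cohomology (Lemma C.2). On that space the bundle $E$ embeds in a trivial bundle of rank $k-1$, and its characteristic classes give the bound.

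## 3 Minimal design problem for small jumps

One way to obtain an $\varepsilon$-stable rule is to choose a round cone continuously and approximate it by polyhedral cones. For fixed $r$ this takes on the order of $\varepsilon^{-(r-2)/2}$ facets. A different continuous choice takes far fewer.

### 3.1 Design proposal for small jumps

**Theorem 6.** Let $3\le r<d$ and $0<\varepsilon\le1$. There exists an $\varepsilon$-stable design rule with
$$k=2(r-1)^2\lceil3/\sqrt\varepsilon\rceil\le8r^2/\sqrt\varepsilon .$$

Call an unordered orthogonal decomposition of a Hermitian space into complex lines a *frame*. Lemma C.5 covers $\mathcal G$ by $2n$ open sets $U_i$, on each of which $E\otimes\mathbb C$ has a continuous frame. The number of sets does not depend on $d$. Fix continuous functions $\lambda_i\ge0$, supported in $U_i$, with $\max_i\lambda_i=1$.

**Algorithm 1 (Design strategy for small jumps).**

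1. Given $\mathcal L$, set $E=\mathcal L\cap\mathbf 1^\perp$, $c=c(\mathcal L)$ and $\rho=c_{\min}/(2\sqrt n)$.
2. Set $q=\lceil3/\sqrt\varepsilon\rceil$ and let $\omega$ be a primitive $q$th root of unity.
3. For each $i$ with $\lambda_i(E)>0$, choose an arbitrary unit vector $v$ on each line of the $i$th frame.
4. For each such pair $(i,v)$ and each $s=1,\dots,q$, output the score
$$g\longmapsto\rho\,(\mathbf 1\cdot g)-\lambda_i(E)\operatorname{Re}\big(\omega^s\langle g-(\mathbf 1\cdot g)c,\;v\rangle\big).$$

Only the phases chosen in step 3 can make the reward polytope jump. Changing a phase rotates a regular $q$-gon around a disc, which has relative effect $O(q^{-2})$. Our proof of Lemma C.5 is an existence proof, so we make no claim about running time.

### 3.2 The design is minimal up to factors polynomial in $r$

**Theorem 7.** Let $3\le r<d$ and $\varepsilon>0$. Every $\varepsilon$-stable design rule with $k$ scores satisfies the following.

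1. $k\ge\min\{d/3,\,(8r\varepsilon)^{-1/2}\}$.
2. If $\varepsilon\le2^{-17}$ and $d$ is sufficiently large in terms of $r$ and $\varepsilon$, then
$$k\ge\frac{b}{5(4+\log_2b)\sqrt\varepsilon},\qquad b=\lfloor(r-1)/2\rfloor .$$

Averaging nearby reward polytopes produces a continuous field of convex bodies close to the rule. Somewhere this field has a planar section whose low harmonics vanish. A polygon with $k$ sides has a corner that its first $2k-1$ harmonics detect, and this gives part 1. For part 2 we find a body that is nearly round in $b$ orthogonal planes, and show that these planes cannot share many facets.

**Corollary 8.** For fixed $r\ge3$, the least number of scores of an $\varepsilon$-stable rule is $\Theta(\min\{d,\varepsilon^{-1/2}\})$, uniformly over $d>r$ and $0<\varepsilon\le1$.

*Proof.* Combine Theorem 6, Theorem 7(1) and the rule that publishes all metrics. ∎

## 4 Minimal design problem for short lists

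An agency may accept large jumps, provided that every sufficiently accurate estimate leads close to one of a few designs.

**Theorem 9.** Let $3\le r\le k\le d-2$. The least $t$ for which there is a $t$-list stable rule with $k$ scores satisfies
$$1+\left\lfloor\frac{ab}{\lfloor(k-r)/2\rfloor+1}\right\rfloor\;\le\;t\;\le\;1+\left\lfloor\frac{(r-1)(d-r)}{k-r+1}\right\rfloor .$$
In particular, $t=\Theta\big(r(d-r)/(k-r+1)\big)$ with absolute constants.

The upper bound comes from a simple rule. Fix $t$ generic matrices in advance and use the one with the largest least singular value on the given subspace.

For example, take $d=100$ and $r=5$. A rule that attains $\mathsf{ConeRank}$ everywhere, and has only full-dimensional limits, has at least 95 limits at some subspace. A rule with at most 381 limits everywhere exists.

## 5 Conclusion

For linear scores with full-dimensional reward cones and $r\ge3$, succinctness forces jumps. For fixed $r$, and $d$ large compared with $k$, their least possible size is of order $k^{-2}$ as $k$ grows. These are worst-case statements about rules that depend only on the subspace and are defined on all of $\Omega$. Near any one subspace, $r$ scores can be chosen continuously.

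Three questions remain open:

1. Can a continuous rule save one score for some even $r\ge4$ and odd $d$?
2. What is the correct factor between $r/\log r$ and $r^2$ in the small-jump bound?
3. Can the bound of Theorem 6 be attained in polynomial time?

## A Omitted Proofs

### A.1 Minimal design problem for continuous rules

**Proof of Proposition 3.** If $g\in\mathcal L$ and $A(\mathcal L)g=0$, then $\pm g\ge0$, so $g=0$. Thus $A$ embeds the bundle $\mathbb R\mathbf 1\oplus E$ over $\mathcal G$ in a trivial bundle of rank $k$. Its complement has rank $k-r$ and total Stiefel–Whitney class $w(E)^{-1}=w(E^\perp)$. Fact B.2(1) gives $k-r\ge d-r$. ∎

**Proof of Theorem 5.** Apply Lemma C.2 to the field $P_E$ on $\Gamma=\mathcal G$. On $\Gamma'$, the rational Pontryagin classes of $\nu$ and $E^\perp$ agree, because both total classes invert $p(E)$. Since $\nu$ has rank $k-r$, injectivity gives $\bar p_j=0$ on $\mathcal G$ whenever $2j>k-r$.

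As $b\ge1$, Fact B.2(2) gives $\bar p_a\ne0$, where $\bar p_0=1$. Hence $k\ge r+2a$. This number is $d$ if $d-r$ is even and $d-1$ otherwise.

It remains to exclude $k=d-1$ when $r$ and $d-r$ are both odd. Then $n$ is even and $k-r=2a$. Apply Lemma C.2 on the oriented Grassmannian instead. The bundle $\nu$ inherits an orientation, and $e(E)e(\nu)=0$ because $E\oplus\nu$ is trivial. Therefore
$$e(E)\,\bar p_a=e(E)\,e(\nu)^2=0$$
on $\Gamma'$, with $e(\nu)=1$ if $a=0$. By injectivity the same relation holds on the oriented Grassmannian. This contradicts Fact B.2(3). ∎

### A.2 Minimal design problem for small jumps

**Proof of Theorem 6.** Algorithm 1 outputs at most $2n\cdot n\cdot q$ scores. For $x\in E$ define
$$\|x\|_E=\max_{i,v}\lambda_i|\langle x,v\rangle|,\qquad \gamma_E(x)=\max_{i,v,s}\lambda_i\operatorname{Re}(\omega^s\langle x,v\rangle).$$
The first expression does not depend on the phases or the order of the vectors, and it is continuous in $(E,x)$. Some $\lambda_i$ equals 1, so $\|x\|_E\ge\|x\|_2/\sqrt n$. Moreover,
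$$\cos(\pi/q)\,\|x\|_E\le\gamma_E(x)\le\|x\|_E ,\tag{1}$$
and $\cos(\pi/q)\ge1/2$ because $q\ge3$.

Write $g\in\mathcal L$ as $\tau c+x$, with $\tau=\mathbf 1\cdot g$ and $x\in E$. All scores are nonnegative at $g$ exactly when $\gamma_E(x)\le\rho\tau$. In that case $\tau\ge0$ and $\|x\|_2\le2\sqrt n\rho\tau=\tau c_{\min}$, so $g\ge0$. The point $c$ is interior to the cone. Thus the algorithm defines a design rule.

The symmetric body $D(\mathcal L)=\{x\in E:\|x\|_E\le\rho\}$ is continuous in $\mathcal L$. By (1),
$$c+D(\mathcal L)\subseteq P(\mathcal L)\subseteq c+\sec(\pi/q)\,D(\mathcal L).$$
Every limit $Q$ at $\mathcal L$ satisfies the same inclusions. Since $\sec\theta-1\le\theta^2$ on $[0,\pi/3]$,
$$|h_Q-h_{P(\mathcal L)}|\le(\sec(\pi/q)-1)\,h_{D(\mathcal L)}\le\frac{\pi^2}{2q^2}\,w_{P(\mathcal L)}\le\varepsilon\,w_{P(\mathcal L)}.\qquad∎$$

**Proof of Theorem 7(1).** We have $k\ge r$, so $2k-1>d-r$ implies $k\ge d/3$. Put $\eta=2r\varepsilon$. If $\eta\ge1$, the bound is trivial. We may therefore assume $2k-1\le d-r$ and $\eta<1$.

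*Comparison with a continuous field.* Let $Q_E$ be the field from Lemma C.4, and translate both $P_E$ and $Q_E$ so that $Q_E$ has its centroid at the origin. By Fact B.1, $w_{Q_E}\le r\,h_{Q_E}$. Hence
$$(1-\eta)Q_E\subseteq P_E\subseteq(1+\eta)Q_E .$$
The gauges $\varphi$ of $Q_E$ and $\psi$ of $P_E$ therefore satisfy
$$\frac{\varphi}{1+\eta}\le\psi\le\frac{\varphi}{1-\eta}.\tag{2}$$

*Removing harmonics.* Fix an $(n-2)$-plane $W\subset\mathbf 1^\perp$. Consider $E=W\oplus\xi$, where $\xi$ ranges over the oriented 2-planes in $W^\perp\cap\mathbf 1^\perp\cong\mathbb R^{d-r+2}$. Restrict both gauges to the unit circle of $\xi$.

The $j$th harmonic of $\varphi$ is a continuous section of a plane bundle with Euler class $\pm j\,e(\xi)$. The sum of these bundles for $1\le j\le d-r$ has Euler class $\pm(d-r)!\,e(\xi)^{d-r}$, which is nonzero by Fact B.2(4). So all these harmonics vanish at some $\xi$. Fix this $\xi$, and rescale both gauges so that $\varphi$ has mean 1.

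*Detecting a corner.* Use the probability measure $d\theta/2\pi$ on the circle. Let $F$ be the Fejér kernel of degree $2k-1$. It is nonnegative, has mean 1, and satisfies $F(0)=2k$. By the choice of $\xi$, $F*\varphi=1$. By (2), the trigonometric polynomial $y=F*\psi$ takes values in $[1/(1+\eta),1/(1-\eta)]$. Bernstein's inequality, applied to $y$ minus the midpoint of this interval, gives
$$|y''|\le(2k-1)^2\,\frac{\eta}{1-\eta^2}.$$

On the other hand, $\psi$ is a maximum of at most $k$ linear functions. It is thus the support function of a polygon with at most $k$ edges. So $\psi+\psi''$ is a nonnegative measure concentrated on at most $k$ points. Its normalized mass is the mean of $\psi$, which is at least $1/(1+\eta)$. At its heaviest atom,
$$y+y''=F*(\psi+\psi'')\ge\frac{2k}{k(1+\eta)}.$$
Combining the estimates,
$$\frac2{1+\eta}\le\frac1{1-\eta}+\frac{(2k-1)^2\eta}{1-\eta^2}.$$
This rearranges to $1\le\eta\,(3+(2k-1)^2)$. The right side is at most $4k^2\eta=8r\varepsilon k^2$. ∎

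**Proof of Theorem 7(2).** Take $Q_E$ from Lemma C.4. Apply to both $P_E$ and $Q_E$ the affine map with positive definite linear part that sends the Löwner ellipsoid of $Q_E$ to the unit ball. This preserves the inequality of Lemma C.4 and the continuity of $Q_E$. Every width of $Q_E$ in a unit direction is now at least $2/n$.

For large $d$, Fact B.5 gives an $E$ at which $Q_E$ is within Hausdorff distance $\varepsilon/n$ of a convex set $K_0$ invariant under a maximal torus $T$ of $SO(E)$. Then $|h_{Q_E}-h_{K_0}|\le\frac\varepsilon2w_{Q_E}$, so $w_{K_0}\ge(1-\varepsilon)w_{Q_E}$ and
$$|h_{P_E}-h_{K_0}|\le3\varepsilon\,w_{K_0}.$$
Identify $E$ with $\mathbb C^b$ or $\mathbb C^b\times\mathbb R$, with $T$ rotating the complex coordinates independently.

We can arrange that $-K_0\subseteq3K_0$. If $n$ is even, then $-K_0=K_0$. If $n$ is odd, averaging over $T$ shows that $(z,s)\in K_0$ implies $(0,s)\in K_0$. Move the origin to the midpoint of the segment that $K_0$ cuts on the axis. For $(z,s)\in K_0$ we then have
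$$-\tfrac13(z,s)=\tfrac13(-z,s)+\tfrac23(0,-s)\in K_0 .$$

It follows that $w_{K_0}\le4h_{K_0}$, and so $(1-12\varepsilon)K_0\subseteq P_E\subseteq(1+12\varepsilon)K_0$. Take polars and project to $\mathbb C^b$. We obtain a $T$-invariant body $K$ and a polytope $R$ with at most $k$ vertices such that $(1-24\varepsilon)K\subseteq R\subseteq K$. Apply Lemma C.6 with $\eta=24\varepsilon\le2^{-12}$. ∎

### A.3 Minimal design problem for short lists

**Proof of Theorem 9.** *Lower bound.* Given a $t$-list stable rule, let $\Gamma$ be the closure of $\{(E,P_E):E\in\mathcal G\}$. It is compact by Blaschke selection. The projection $\Gamma\to\mathcal G$ is onto, and its fibres have at most $t$ points. Every body occurring in $\Gamma$ is $n$-dimensional. By weak continuity, its surface area measure is concentrated on at most $k$ points.

Let $j=\lfloor(k-r)/2\rfloor+1$. As in the proof of Theorem 5, Lemma C.2 shows that $\bar p_j$ pulls back to zero on $\Gamma$. By Lemma C.3, $\bar p_j^{\,t}=0$ on $\mathcal G$. Since $k\le d-2$, we have $j\le a$. Fact B.2(2) now gives $jt>ab$.

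*Upper bound.* Choose $t$ with $t(k-r+1)>n(d-r)=\dim\mathcal G$. Consider linear maps
$$M_1,\dots,M_t:\mathbf 1^\perp\to\{y\in\mathbb R^k:\textstyle\sum_sy_s=0\}.$$
For fixed $E$, failure of $M_i$ to be injective on $E$ has codimension $(k-1)-n+1=k-r+1$. So the semialgebraic set of tuples $(E,M_1,\dots,M_t)$ for which all $t$ maps fail has smaller dimension than the space of tuples $(M_1,\dots,M_t)$. For a generic tuple, therefore,
$$\sigma(E)=\max_i\sigma_{\min}(M_i|_E)$$
is positive on all of $\mathcal G$. It is also continuous.

Given $\mathcal L$, put $E=\mathcal L\cap\mathbf 1^\perp$, let $i$ be the first index attaining this maximum, and set $\delta=\sigma(E)c_{\min}/k$. Use the $k$ scores
$$g\longmapsto\delta(\mathbf 1\cdot g)\mathbf 1_k-M_i\big(g-(\mathbf 1\cdot g)c\big).$$
Suppose they are nonnegative at $g=\tau c+x$, where $x\in E$. They sum to $k\delta\tau$, so $\tau\ge0$. Since $M_ix\perp\mathbf 1_k$,
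$$\sigma(E)\|x\|_2\le\|M_ix\|_2\le\|\delta\tau\mathbf 1_k-M_ix\|_2\le k\delta\tau .$$
Thus $\|x\|_2\le\tau c_{\min}$ and $g\ge0$. The point $c$ is interior to the cone, so this is a design rule.

On the closed subset of $\Omega$ where $i$ attains the maximum, the polytope defined by $M_i$ is $n$-dimensional and continuous in $\mathcal L$. Hence the rule is $t$-list stable.

Finally, $a\ge(d-r)/3$, $b\ge(r-1)/3$ and $j\le k-r+1$. So the two bounds agree up to an absolute factor. ∎

## B Preliminaries

For compact metric spaces we use Čech cohomology, with rational coefficients unless stated otherwise. Characteristic classes on these spaces are pulled back along classifying maps.

**Fact B.1 (Convex bodies [17]).** Let $Q\subset\mathbb R^n$ be a convex body with non-empty interior.

1. Its surface area measure has barycentre zero, has support spanning $\mathbb R^n$, and is weakly continuous in $Q$. For a polytope, it places the area of each facet at that facet's outer unit normal.
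2. Its centroid is continuous in $Q$. If the centroid is the origin, then $-Q\subseteq nQ$.
3. Its Löwner ellipsoid is continuous in $Q$. If this ellipsoid is the unit ball, then $Q$ contains the concentric ball of radius $1/n$.

**Fact B.2 (Grassmannians [1, 16, 20]).**

1. The Stiefel–Whitney class $w_{d-r}(E^\perp)$ is nonzero on $\mathcal G$.
2. The Pontryagin classes generate a subring of $H^*(\mathcal G;\mathbb Q)$ isomorphic, with degrees doubled, to the cohomology of the Grassmannian of $b$-planes in $\mathbb C^{a+b}$. Up to sign, $\bar p_j$ corresponds to the special Schubert class $\sigma_j$. In particular, $\bar p_j^{\,t}\ne0$ if $j\le a$ and $jt\le ab$.
3. If $n$ is even and $d-r$ is odd, the rational cohomology of the oriented Grassmannian is free over this subring, with basis $1,e(E)$.
4. On the Grassmannian of oriented 2-planes $\xi\subset\mathbb R^m$, with $m\ge3$, one has $e(\xi)^{m-2}\ne0$ rationally.

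The last claim of (2) follows from Pieri's rule: filling a $b\times a$ rectangle row by row, $j$ boxes at a time, adds a horizontal strip at each step.

**Fact B.3 (Vietoris–Begle [19] and transfer [4, Ch. III]).** A continuous surjection of compact metric spaces with contractible fibres induces an isomorphism in cohomology. If a finite group $\Sigma$ acts on a compact metric space $X$, then $H^*(X/\Sigma;\mathbb Q)\to H^*(X;\mathbb Q)$ is injective.

For the next fact, let $G=U(n)$, let $N\subset G$ be the group of monomial matrices, and let $p$ be a prime. A closed subgroup is *$p$-toral* if its identity component is a torus and its component group is a $p$-group. A $p$-toral subgroup $H$ is *$p$-stubborn* if $N_G(H)/H$ is finite and has no nontrivial normal $p$-subgroup. Let $\mathcal R_p$ be a skeleton of the category of orbits $G/H$, with $H$ $p$-stubborn, and $G$-maps between them.

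**Fact B.4 (Subgroups of $U(n)$).**

1. $G/N$ is connected and rationally acyclic [1]. Every $p$-toral subgroup is conjugate into $N$ [2, 10].
2. The category $\mathcal R_p$ is finite. For $Z=\operatorname{hocolim}_{G/H\in\mathcal R_p}G/H$, the map $EG\times_GZ\to BG$ is an isomorphism in mod $p$ homology [10, §1].
3. Let $F$ be a contravariant functor from $\mathcal R_p$ to $\mathbb Z_{(p)}$-modules that vanishes except at $G/H$. Then $\lim^iF=0$ whenever $i$ exceeds the largest rank of an elementary abelian $p$-subgroup of $N_G(H)/H$.

Part (3) combines two results. By [10, §5], $\lim^iF=\Lambda^i(N_G(H)/H;F(G/H))$. By [9], this group is computed in degree $i-1$ from the augmented chains of the $p$-subgroup complex. That complex is equivariantly homotopy equivalent to the complex of nontrivial elementary abelian $p$-subgroups, whose dimension is the rank minus one.

**Fact B.5 (Toric symmetry [5, Theorem 7]).** For every $n$ and $\delta>0$ there is an $m$ with the following property. Every continuous field of compact convex subsets of the unit balls of the oriented $n$-planes in $\mathbb R^m$ has a member within Hausdorff distance $\delta$ of a set invariant under a maximal torus of $SO(n)$. Passing to the convex hull, we may take that set to be convex.

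## C Technical Lemmas

### C.1 Labelling facets and limits

**Lemma C.1.** Let $\pi:X\to B$ be a continuous surjection of compact metric spaces, invariant under a finite group $\Sigma$ acting on $X$. If every $\pi^{-1}(y)/\Sigma$ is contractible, then $\pi^*$ is injective in rational cohomology.

*Proof.* Factor $\pi$ through $X/\Sigma$ and apply both parts of Fact B.3. ∎

**Lemma C.2.** Let $\Gamma$ be a compact metric space. Suppose each $y\in\Gamma$ is assigned, continuously, a plane $E_y\in\mathcal G$ and an $n$-dimensional convex body in $E_y$ whose surface area measure $\mu_y$ is concentrated on at most $k$ points. Then there are a compact metric space $\Gamma'$ and a map $\Gamma'\to\Gamma$ such that:

1. the induced map in rational cohomology is injective;
2. on $\Gamma'$, the bundle $E\oplus\nu$ is trivial for some bundle $\nu$ of rank $k-r$.

*Proof.* Define
$$\Gamma'=\Big\{(y,v_1,\dots,v_k):\ v_i\in E_y,\ \ \sum_{v_i\ne0}\|v_i\|\,\delta_{v_i/\|v_i\|}=\mu_y\Big\}.$$
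Both sides of the defining equation are weakly continuous, and the total masses are bounded. So $\Gamma'$ is compact. It maps onto $\Gamma$, and the symmetric group $\Sigma_k$ permutes the $v_i$.

Suppose $\mu_y$ has atoms of masses $m_1,\dots,m_s>0$. Modulo $\Sigma_k$, a point of the fibre records, for each atom, the sorted lengths of the vectors pointing towards it. The quotient fibre is therefore the space of $s$-tuples of nonincreasing nonnegative sequences of length $k$, with sums $m_1,\dots,m_s$ and at most $k$ nonzero entries in total.

Move each sequence linearly to $(m_i,0,\dots,0)$. This keeps it sorted and creates no new nonzero entry, so it contracts the quotient fibre. Lemma C.1 gives (1).

By Fact B.1(1), the $v_i$ span $E_y$ and sum to zero. Hence $x\mapsto(v_i\cdot x)_{i\le k}$ embeds $E$ in the trivial bundle of sum-zero vectors in $\mathbb R^k$. Its orthogonal complement there has rank $k-1-n=k-r$. ∎

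**Lemma C.3.** Let $\pi:\Gamma\to B$ be a continuous surjection of compact metric spaces whose fibres have at most $t$ points. If $\alpha\in H^*(B;\mathbb Q)$ and $\pi^*\alpha=0$, then $\alpha^t=0$.

*Proof.* Let $J$ be the $t$-fold fibrewise join. Its points are ordered formal convex combinations $\tau_1y_1+\dots+\tau_ty_t$ of points in one fibre, where $y_i$ is forgotten if $\tau_i=0$. It is a compact metric space with an action of $\Sigma_t$.

Consider a point of $B$ with $s\le t$ preimages. The fibre of $J/\Sigma_t$ over it consists of $s$-tuples of nonincreasing nonnegative sequences, with total sum 1 and at most $t$ nonzero entries. Moving the sum of each sequence linearly into its first entry is a deformation retraction onto an $(s-1)$-simplex. By Lemma C.1, $H^*(B)\to H^*(J)$ is injective.

The $t$ open sets $\{\tau_i>0\}$ cover $J$. On each of them the projection to $B$ factors through $\Gamma$, so $\alpha$ vanishes there. The relative cup product gives $\alpha^t=0$ on $J$, and hence on $B$. ∎

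### C.2 Smoothing a stable rule

**Lemma C.4.** For an $\varepsilon$-stable rule with $\varepsilon>0$, there is a continuous field of $n$-dimensional convex bodies $Q_E\subset E$ over $\mathcal G$ such that $|h_{P_E}-h_{Q_E}|\le2\varepsilon\,w_{Q_E}$ on $E$.

*Proof.* Every $E_0$ has a neighbourhood in which
$$|h_{P_E}(u)-h_{P_{E_0}}(u)|\le2\varepsilon\,w_{P_{E_0}}(u)\qquad\text{for all }u\in E.\tag{3}$$
Otherwise, take counterexamples with $E\to E_0$ and $\|u\|=1$, and pass to a subsequence along which $u$ and $P_E$ converge. The limiting unit vector lies in $E_0$, where $w_{P_{E_0}}$ is positive. The limit therefore violates $\varepsilon$-stability.

Choose finitely many such neighbourhoods covering $\mathcal G$, with centres $E_i$, and a subordinate partition of unity $\phi_i$. Define the Minkowski combination
$$Q_E=\sum_i\phi_i(E)\operatorname{proj}_E(P_{E_i}).$$
It is continuous in $E$. On $E$, its support function and width are the corresponding averages of those of the $P_{E_i}$. Averaging (3) gives the inequality. Finally, $w_{P_E}\le(1+4\varepsilon)w_{Q_E}$, so $Q_E$ is $n$-dimensional. ∎

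### C.3 Covering a bundle by few frames

**Lemma C.5.** Let $n\ge2$. For every Hermitian vector bundle of rank $n$ over a CW complex, the base has a cover by $2n$ open sets, each carrying a continuous frame.

*Proof.* Use the notation of Fact B.4. The space of frames in $\mathbb C^n$ is $X=G/N$. Let $Y$ be the join of $2n$ copies of $X$. It suffices to find a section of
$$EG\times_GY\to BG.\tag{4}$$
Indeed, we can pull such a section back to the base and take the open sets on which the individual join coordinates are positive.

*Step 1: reduction to one prime.* The space $Y$ is a simply connected, rationally acyclic finite complex. Its homotopy groups are therefore finite. It is weakly equivalent to the product of its $p$-completions $Y_p$, all but finitely many of which are weakly contractible. The homotopy groups of $Y_p$ are finite $p$-groups.

Thus (4) is weakly equivalent, over $BG$, to a finite fibre product of its fibrewise $p$-completions [3]. It suffices to find a section of each completion $\mathcal Y_p\to BG$. Fix $p$.

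*Step 2: higher limits vanish in degrees at least $2n$.* Let $H$ be $p$-stubborn. An elementary abelian $p$-subgroup of $N_G(H)/H$ has the form $H'/H$ with $H'$ $p$-toral. After conjugation, $H'\subseteq N$.

The diagonal matrices in $H'$ form a closed subgroup of an $n$-torus, so they are topologically generated by $n$ elements. The image of $H'$ in $\Sigma_n$ is a $p$-group of order at most $p^{n-1}$, so it is generated by $n-1$ elements. (It is a $p$-group because the identity component of $H'$ is diagonal.) Hence $H'/H$ has rank at most $2n-1$.

All endomorphisms in the finite category $\mathcal R_p$ are invertible. So every contravariant functor $F$ from $\mathcal R_p$ to $\mathbb Z_{(p)}$-modules has a finite filtration whose quotients are each supported at one object. Fact B.4(3) and the long exact sequences give
$${\lim}^iF=0\qquad(i\ge2n).\tag{5}$$

*Step 3: a map on a skeleton.* The space $Z$ is a $G$-CW complex with a cell $G/H_0\times\Delta^i$ for each nondegenerate chain $G/H_0\to\dots\to G/H_i$ in $\mathcal R_p$. For $G/H\in\mathcal R_p$, the fixed set $Z^H$ is the nerve of the category of objects under $G/H$, so it is contractible. The cellular chains of these fixed sets form the bar resolution of the constant functor. Consequently, the equivariant cellular cohomology of $Z$ with coefficients in $F$ is $\lim^*F$.

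Each $X^H$ is non-empty by Fact B.4(1). So $Y^H$, a join of $2n$ non-empty spaces, is $(2n-2)$-connected. Extending cell by cell gives a $G$-map $Z^{(2n-1)}\to Y$.

*Step 4: extension to $Z$.* Let $\mathcal M$ be the space of sections of the pullback of $\mathcal Y_p$ to $EG$, with $G$ acting by conjugation. Constant sections give a $G$-map $Y\to\mathcal M$. The fixed set $\mathcal M^H$ is the space of sections of the pullback to $BH$.

For $i\ge2$ and any base point, $\pi_i(\mathcal M^H)$ is a $\mathbb Z_{(p)}$-module. To see this, take a model of $BH$ with finite skeleta. By induction on cells, the section space over each skeleton has finite $p$-groups as homotopy groups. The $\lim^1$ term of the resulting tower vanishes, so $\pi_i(\mathcal M^H)$ is an inverse limit of finite abelian $p$-groups.

Suppose we have a $G$-map $Z^{(i)}\to\mathcal M$ with $i\ge2n-1$. The spaces $(Z^{(i)})^H$ are simply connected. So the groups $\pi_i(\mathcal M^H)$, based in their images, form a well-defined functor $F_i$ on $\mathcal R_p$. The obstruction to extending over $Z^{(i+1)}$, after a change on the $i$-cells, lies in $\lim^{i+1}F_i$. It vanishes by (5).

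Starting from Step 3 and iterating, we obtain a $G$-map $Z\to\mathcal M$. Its adjoint gives a lift of $EG\times_GZ\to BG$ to $\mathcal Y_p$.

*Step 5: extension to $BG$.* Replace $EG\times_GZ\to BG$ by an inclusion. The obstructions to extending the lift to a section lie in
$$H^{i+1}\big(BG,\,EG\times_GZ;\ \pi_i(Y_p)\big).$$
The coefficients are untwisted because $BG$ is simply connected, and they are finite abelian $p$-groups. These cohomology groups vanish by Fact B.4(2). ∎

### C.4 Approximating bodies with toric symmetry

**Lemma C.6.** Let $K\subset\mathbb C^b$ be a convex body invariant under independent rotations of the coordinates. Let $R$ be a polytope with at most $k$ vertices and $(1-\eta)K\subseteq R\subseteq K$, where $0<\eta\le2^{-12}$. Then
$$k\ge\frac{b}{(4+\log_2b)\sqrt\eta}.$$

*Proof.* Rescale the coordinates so that $\max_K|z_j|=1$ for each $j$. For $|z|\le1$, $0<\delta<1$ and a uniformly random unit complex number $\zeta$,
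$$\Pr[\operatorname{Re}(\zeta z)\ge1-\delta]\le\frac{\arccos(1-\delta)}\pi\le\sqrt\delta.\tag{6}$$

Call a vertex $v$ of $R$ *active at $j$* if $|v_j|\ge1-\eta$. Let $m$ be the largest number of indices at which one vertex is active. For every $j$ and $\zeta$, some vertex has $\operatorname{Re}(\zeta v_j)\ge1-\eta$. By (6), at least $\eta^{-1/2}$ vertices are active at each $j$. Hence $km\ge b\,\eta^{-1/2}$, which proves the lemma if $m\le4+\log_2b$.

Otherwise, take a vertex that is active on a set $I$ of $m$ indices. All its coordinate rotations lie in $K$. So for every choice of phases $(\zeta_j)_{j\in I}$, some vertex $v$ of $R$ satisfies
$$\frac1m\sum_{j\in I}\operatorname{Re}(\zeta_jv_j)\ge(1-\eta)^2\ge1-2\eta .$$
Each term is at most 1, so at least half of the terms are at least $1-4\eta$. For a fixed vertex and independent uniform phases, (6) bounds the probability of this event by
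$$2^m(2\sqrt\eta)^{m/2}=(8\sqrt\eta)^{m/2}\le\eta^{m/8}.$$
Therefore $k\ge\eta^{-m/8}\ge2^{m-4}\eta^{-1/2}\ge b\,\eta^{-1/2}$. ∎
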